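# Stochastic Approximation Without a Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time bounds for non-gradient stochastic approximation (SA) normally assume a Lyapunov function. We show that, for smooth mean fields, a qualitative property is enough. For a $C^p$ field in dimension $d$, either a prescribed relative bias can trap the iterates on a closed curve, or plain SA with any smaller bias and sub-Gaussian noise reaches $\|h\|\lesssim\epsilon$ in $\tilde O(\epsilon^{-3-(d-1)/p})$ steps, provided it stays in a given ball. The constant is uniform over all such fields, and some of them have no strict Lyapunov function. The proof rests on a bound for the length of biased trajectories that is sharp up to logarithms for every $d$ and $p$. We also prove a dimension-free converse theorem: a Lipschitz field obeys the high-probability bound of stochastic gradient descent under Gaussian noise if and only if it is a gradient in a uniformly conditioned variable metric.

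## I. Introduction

Stochastic approximation goes back to Robbins and Monro [1]. It seeks a root of a mean field $h:\mathbb R^d\to\mathbb R^d$ from noisy evaluations. In stochastic EM, temporal difference learning and compressed optimization, the mean update is not a gradient and the evaluations may be biased.

Dieuleveut, Fort, Moulines and Wai [2], building on [3], analyze these methods together. For the criterion $\|h\|^2$, they assume a function $V$, bounded below and with Lipschitz gradient, such that
$$\langle\nabla V,h\rangle\le-\varrho\|h\|^2,\qquad \|\nabla V\|\le c_V\|h\|.\tag{1}$$
The second inequality is needed only for biased oracles. With an unbiased oracle, SA then attains $\mathbb E\|h\|^2\le\epsilon^2$ in $O(\epsilon^{-4})$ steps. They suggest that the lack of suitable Lyapunov functions is what holds back the theory beyond gradients. This raises two questions. Can finite-time bounds be obtained without such a function? Which fields have one?

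Earlier work answers these only in part. The ODE method [4] needs no Lyapunov function, but describes only limit sets. Recent finite-time frameworks [5], [6] still begin with a Lyapunov inequality, and the converse theorem of [7] requires global exponential stability. Systems without recurrence have Lyapunov functions by the theories of Conley, Sullivan, and Bernard and Suhr [8]–[10], but these come with no bounds. Quantitative estimates are known when $h$ has a potential: polynomial gradient trajectories have bounded length [11], and Yomdin's quantitative Sard theorem [12] controls biased gradient search [13]. Those arguments work with the values of the potential, which a general field does not have.

The **first part** of this paper (Sections II–IV) obtains finite-time bounds from the absence of cycles. Its main result, Theorem 1, gives general fields the exponent that Yomdin's theorem gives gradients. Theorem 2 deduces the sample complexity of SA. The one deep external tool is Lipschitz stratification [14]–[16].

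The **second part** (Section V) shows that (1) is necessary for the usual gradient-type bounds, with constants independent of the dimension. It combines known devices: storage functions [17], [18], their link with small-noise exponential estimates [19], and Lasry–Lions smoothing [20], as used in weak KAM theory [21].

**Notations.** $B(x,r)$ is the closed Euclidean ball, and $B_r=B(0,r)$. We write $\angle$ for angles and $\operatorname{Lip}$ for Lipschitz constants. The accuracy $\epsilon\in(0,1/2]$ refers to $\|h\|$, whereas in [2] it refers to $\|h\|^2$.

## II. Stochastic Approximation Scheme

### A. The recursion and its cycles

We study
$$w_{k+1}=w_k+\gamma\,\{h(w_k)+b_{k+1}+u_{k+1}\}.\tag{2}$$
The bias $b_{k+1}$ is measurable with respect to the past $\mathcal F_k$, and $\mathbb E[u_{k+1}\mid\mathcal F_k]=0$. A bias of norm at most $\alpha\|h\|$ turns the update by an angle of at most $\arcsin\alpha$.

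**Definition 1.** Let $\alpha\in[0,1)$. An *$\alpha$-path* is a Lipschitz curve $x:[0,1]\to\{h\ne0\}$ such that, almost everywhere, $\dot x=0$ or $\angle(\dot x,h(x))\le\arcsin\alpha$. An *$\alpha$-cycle* is a closed, non-constant $\alpha$-path.

**Lemma 1.** *Suppose that a Lipschitz field has a $\beta$-cycle, and let $\beta'>\beta$. For every small enough $\gamma$, some noiseless oracle with $\|b_{k+1}\|\le\beta'\|h(w_k)\|$ keeps (2) on that cycle forever.*

*Proof.* Traverse the cycle at speed $\sqrt{1-\beta^2}\,\|h\|$. The resulting periodic curve satisfies $\|\dot x-h(x)\|\le\beta\|h(x)\|$. Put $w_k=x(k\gamma)$. Since $\|h\|$ is bounded below on the cycle, the bias needed in (2) is at most $(\beta+O(\gamma))\|h(w_k)\|$. ∎

### B. Motivating examples

Let $\mathsf J$ be the rotation of the plane by $\pi/2$.

1. *Preconditioned gradients.* Here $\nabla V=-\mathsf B(w)h$, where $\mathsf B(w)$ is symmetric with spectrum in a fixed compact subset of $(0,\infty)$. This is the model of stochastic EM in [2].
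2. *Damped rotation.* Here $h(w)=-(\cos\phi)w+(\sin\phi)\mathsf Jw$, with $0\le\phi<\pi/2$.
3. *Heteroclinic loops.* Here $h(w)=w_2^2\,\mathsf Jw$, where $w=(w_1,w_2)$.
4. *A winding tube.* Take a smooth simple arc in $B_1$ that visits order $\varsigma^{-d}$ cells of a grid of mesh $\varsigma$, built from scaled copies of one straight piece and one corner piece. On a tube of radius of order $\varsigma$ around it, let $\mathsf s$ be the arclength coordinate of the nearest point of the arc. Set $h=\epsilon\chi\nabla\mathsf s$. Here $\chi\ge0$ is a smooth cutoff at scale $\varsigma$, supported in the tube and equal to $1$ on the arc away from its ends.

## III. Assumptions

### A. Assumptions on the SA scheme

**H1.** The field $h$ is $1$-Lipschitz on $\mathbb R^d$. For an integer $p\ge1$, the derivative $D^{p-1}h$ is $1$-Lipschitz on $B_2$.

**H2.** For some $\beta\in(0,1)$, there is no $\beta$-cycle in $B_2$.

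**H3.** For some $\alpha\in[0,\beta)$ and $\sigma\ge0$, and for all $k$ and $v\in\mathbb R^d$,
$$\|b_{k+1}\|\le\alpha\max\{\|h(w_k)\|,\epsilon\},\qquad \mathbb E[e^{\langle v,u_{k+1}\rangle}\mid\mathcal F_k]\le e^{\sigma^2\|v\|^2/2}.$$

The unit constants in H1 are a choice of scale. By Lemma 1, H2 is necessary for SA to approach roots under every relative bias of a given size larger than $\beta$.

### B. Verifying the assumptions for the examples

Under (1), $V$ decreases strictly along non-constant $\beta$-paths when $\beta<\varrho/c_V$. So (1) implies H2, which covers Example 1.

In Example 2, circles are $(\cos\phi)$-cycles, and $\|w\|$ decreases along $\beta$-paths for $\beta<\cos\phi$. As $\phi\to\pi/2$ the ODE stays globally stable but becomes arbitrarily slow. Excluding only periodic orbits of the ODE therefore gives no uniform rate.

In Example 3, a path stays in one open half-plane, where its polar angle increases. So H2 holds for all $\beta<1$. However, each circle about the origin consists of two equilibria and two orbits joining them. No continuous function decreases strictly along both orbits, so even the first inequality in (1) fails.

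In Example 4, $\mathsf s$ increases along every path, so H2 again holds for all $\beta<1$. For small $\epsilon$, H1 holds with $\varsigma=(C\epsilon)^{1/p}$ and a suitable $C=C(d,p)$.

## IV. Non-asymptotic Convergence Bounds

### A. The length of biased trajectories

Let $D_\epsilon=B_1\cap\{\|h\|\ge\epsilon\}$. Near a root, the direction of $h$ can turn on the scale $\epsilon$, however smooth $h$ is. Counting balls of that size bounds the length of a path only by $O(\epsilon^{-(d-1)})$.

To do better, we take a monotone function with no quantitative control and average it over deformations that nearly preserve the direction of $h$. The monotone function comes from Geroch's volume construction [22].

**Lemma 2.** *Assume H1 and H2. Let $\alpha_1<\beta$, $2\omega=\arcsin\beta-\arcsin\alpha_1$, and $\Omega=\{x:\|x\|<3/2,\ \|h(x)\|>\epsilon/3\}$. There is a smooth $f:\Omega\to\mathbb R$ with Lebesgue-null level sets such that*
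$$\langle\nabla f(x),v\rangle\le-\sin\omega\,\|\nabla f(x)\|\,\|v\|\quad\text{whenever }\angle(v,h(x))\le\arcsin\alpha_1.\tag{3}$$

*Proof.* Work in the open set $\Omega_0=\{\|x\|<2,\ h\ne0\}$. Write $x\prec y$ if a polygonal line in $\Omega_0$ with at least one edge leads from $x$ to $y$, and every edge makes an angle less than $\arcsin\beta$ with $h$ at each of its points. This relation is open and transitive. By H2 it is irreflexive.

The function $f_0(x)=\operatorname{vol}\{y:x\prec y\}$ is bounded and lower semicontinuous. If $x\prec y$, the set $\{z:x\prec z\prec y\}$ is open, nonempty and disjoint from $\{z:y\prec z\}$. Hence $f_0(x)>f_0(y)$.

Choose $t_0>0$ such that every $y$ within $2t_0$ of any $x\in\Omega$ lies in $\Omega_0$ and satisfies $\angle(h(x),h(y))<\omega$. Let $f$ be the convolution of $f_0$ with a smooth probability density supported in $B_{t_0}$.

Let $v$ be a unit vector with $\angle(v,h(x))\le\arcsin\alpha_1+\omega$. Then $x+z\prec x+z+tv$ for $\|z\|\le t_0$ and $0<t\le t_0$, so $f(x+tv)<f(x)$. By Fubini's theorem, the level sets of $f$ are null. Also $\langle\nabla f(x),\cdot\rangle\le0$ on this cone of directions. For $v$ as in (3), the cone contains $B(v,\|v\|\sin\omega)$, which gives (3). ∎

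The deformations come from semialgebraic geometry. A *colouring* is a map $c$ from $\mathbb R^m$ to a finite set. A family $(c_t)$ is *semialgebraic* if each set $\{(t,x):c_t(x)=i\}$ is semialgebraic.

**Definition 2.** Fix $\eta\in(0,1/10]$ and $a_{\min}\in(0,1]$. A *chart* for $c$ consists of a map $\Psi:\mathbb R^m\to\mathbb R^m$ and sides $1\ge a_1\ge\dots\ge a_m\ge a_{\min}$ such that:

- $\operatorname{Lip}(\Psi-O)\le\eta$ for some orthogonal matrix $O$;
- whenever $a_j>a_{\min}$, the function $c\circ\Psi$ does not depend on $z_j$ in the box $R_j=\{z:|z_i|\le a_{\min(i,j)}\text{ for all }i\}$.

Its *core* is $\Psi(Q)$, where $Q=\{z:|z_i|\le\eta a_i\text{ for all }i\}$.

The first condition makes $\Psi$ a bi-Lipschitz homeomorphism. Cores may be long, thin and curved, which is why few are needed.

**Lemma 3.** *For each semialgebraic family of colourings of $\mathbb R^m$ and each $\eta$, there is a constant $C$ with the following property. For every member of the family and every $a_{\min}$, the unit ball is covered by the cores of at most $C\log^m(e/a_{\min})$ charts.*

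The proof is in Appendix A.

> **Theorem 1.** Assume H1 and H2, and let $\alpha<\beta$. There is a continuous function $V_\epsilon:D_\epsilon\to[0,\Lambda]$, where
> $$\Lambda=C\,\epsilon^{-(d-1)/p}\log^d(1/\epsilon),\tag{4}$$
> that decreases along every $\alpha$-path in $D_\epsilon$ by at least the length of that path. In particular, every such path has length at most $\Lambda$. The constant $C$ depends only on $d,p,\alpha,\beta$.
>
> If $h$ is a polynomial of degree less than $p$ on $B_2$, the factor $\epsilon^{-(d-1)/p}$ can be dropped.

*Proof.* Take $f$ from Lemma 2 with $\alpha_1=(\alpha+\beta)/2$. The number $\eta$ will be small in terms of $d,\alpha,\beta$ only, and $C_d$ denotes constants depending only on $d$.

*Step 1: covering by charts.* Cover $B_1$ by at most $C_dr^{-d}$ balls $B(x_0,r)$ with $x_0\in B_1$, where $r=\eta\epsilon^{1/p}/(4\sqrt d)$. On $B(x_0,4\sqrt d\,r)$, the Taylor polynomial $P$ of degree $p-1$ at $x_0$ satisfies $\|h-P\|\le\eta\epsilon$. In the polynomial case take $r=\eta/(4\sqrt d)$ and $P=h$.

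Fix a finite semialgebraic partition of $\mathbb R^d$. One part is $\{\|v\|<1/2\}$, and any two vectors in any other part make an angle of at most $\eta$. Colour $x$ by the part that contains $P(x_0+rx)/\epsilon$. All these colourings belong to one semialgebraic family, parametrized by the coefficients of a polynomial map of degree less than $p$.

Apply Lemma 3 with $a_{\min}=\epsilon$ and return to the original coordinates, so that all sides lie in $[\epsilon r,r]$. Keep the charts whose cores meet $D_\epsilon\cap B(x_0,r)$. Each satisfies $\Psi(R_1)\subset B(x_0,4\sqrt d\,r)$. In total, at most $Cr^{-d}\log^d(1/\epsilon)$ cores cover $D_\epsilon$.

*Step 2: deformations.* Fix one chart. Let
$$\chi_j(z)=\min\Big\{1,\Big(2-2\max_i\frac{|z_i|}{a_{\min(i,j)}}\Big)_+\Big\}.$$
This function is $2/a_j$-Lipschitz, equals $1$ on $\frac12R_j$, and vanishes outside $R_j$. For $s\in2Q$ define
$$S_j(z)=z+s_j\chi_j(z)e_j,\qquad g_s=\Psi\circ S_1\circ\dots\circ S_d\circ\Psi^{-1}.$$
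Since $\operatorname{Lip}(S_j-\mathrm{id})\le4\eta$, each $S_j$ is a homeomorphism. It fixes the complement of $R_j$, so it preserves $R_j$. Therefore $g_s$ preserves $\Psi(R_1)$ and is the identity outside it. As $3Q\subset\frac12R_j$ for every $j$,
$$\operatorname{Lip}(g_s-\mathrm{id})\le C_d\eta,\qquad g_s(\Psi(z))=\Psi(z+s)\quad\text{for }z\in Q.\tag{5}$$

Let $x\in D_\epsilon\cap\Psi(R_1)$. The factors with $a_j=\epsilon r$ act first. They move $x$ by at most $C_d\eta\epsilon$, to a point $x'$ with $\|P(x')-h(x)\|\le C_d\eta\epsilon$. In particular $\|P(x')\|\ge\epsilon/2$. The remaining factors preserve the colour. Hence
$$\|h(g_sx)\|>\epsilon/3,\qquad\angle(h(g_sx),h(x))\le C_d\eta.\tag{6}$$
By (5) and (6), for small $\eta$ the map $g_s$ sends $D_\epsilon$ into $\Omega$. It sends each $\alpha$-path in $D_\epsilon$ to an $\alpha_1$-path with at least half the speed.

*Step 3: averaging.* The core contains a point of $D_\epsilon$. By (5), every point of the core is an image of that point under some $g_s$. Hence $\Psi(Q)\subset\Omega$.

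For $z$ uniform in $Q$, the law of $f(\Psi(z))$ has no atoms. Choose a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ such that, with $G=\psi\circ f$, the function $G\circ\Psi$ equals $0$ on a third of $Q$ and $1$ on another third. The function $G$ also satisfies (3).

Let $z,z'$ be independent and uniform in $Q$. Changing one coordinate at a time gives
$$\tfrac29\le\mathbb E|G(\Psi z)-G(\Psi z')|\le\sum_i2\eta a_i\,\mathbb E|\partial_i(G\circ\Psi)(z)|\le2dr\,\mathbb E\|\nabla G(\Psi z)\|.\tag{7}$$

Define $\bar G(x)=\mathbb E\,G(g_sx)$ with $s$ uniform in $2Q$. This is a continuous map from $D_\epsilon$ to $[0,1]$. Along an $\alpha$-path $x(t)$ in $D_\epsilon$, Step 2 and (3) give
$$\bar G(x(0))-\bar G(x(1))\ge\frac{\sin\omega}{2}\int_0^1\mathbb E\|\nabla G(g_sx(t))\|\;\|\dot x(t)\|\,dt.$$
Suppose that $x(t)=\Psi(z)$ lies in the core. Since $z+2Q\supset Q$, (5) and (7) bound the expectation from below by $2^{-d}/(9dr)$. Thus $\bar G$ decreases by at least $1/(C'r)$ times the length of the part of the path in the core, where $C'=18d\,2^d/\sin\omega$.

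Let $V_\epsilon$ be the sum of $C'r\bar G$ over all charts. It has the required decrease, and it is at most $Cr^{1-d}\log^d(1/\epsilon)$. ∎

**Sharpness.** In Example 4, the ODE follows the arc with $\|h\|=\epsilon$ for a length of order $\varsigma^{1-d}\asymp\epsilon^{-(d-1)/p}$. So (4) is optimal up to the logarithm, for every $d$ and $p$, even when $\alpha=0$.

### B. Finite-time bounds and sample complexity

Run (2) in blocks of $\ell$ steps with $\gamma=\nu/\ell$, where $\nu=(\beta-\alpha)/34$. Put
$$y_j=w_{j\ell},\qquad v_j=(y_{j+1}-y_j)/\nu,\qquad j_\star=\min\{j:\|v_j\|\le4\epsilon\}.$$
The vector $v_j$ is the average oracle output in block $j$, so this stopping rule is observable.

> **Theorem 2.** Assume H1–H3, $w_0\in B_1$ and $\delta\in(0,1)$. For a constant $C=C(d,p,\alpha,\beta)$, set
> $$N=\big\lceil C\epsilon^{-1-(d-1)/p}\log^d(1/\epsilon)\big\rceil,\qquad \ell=\Big\lceil1+\frac{2d\sigma^2}{\nu^2\epsilon^2}\log\frac{2dN}{\delta}\Big\rceil.$$
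> With probability at least $1-\delta$, either the iterates leave $B_1$ within $N\ell$ steps, or
> $$j_\star<N\quad\text{and}\quad\|h(y_{j_\star})\|\le\frac{4\epsilon}{1-\beta}.\tag{8}$$
> If $\langle w,h(w)\rangle\le-\beta\|h(w)\|$ on the unit sphere, then (8) itself holds with probability at least $1-\delta$.

*Proof.* Apply the maximal Azuma inequality to each coordinate. With probability at least $1-\delta$, every partial sum of the noise within each of the first $N$ blocks has norm at most $\nu\epsilon\ell$. We work on this event.

Fix $j<N$ and put $M=\max\{\|h(y_j)\|,\epsilon\}$. Within block $j$ we have $\|w_k-y_j\|\le4\nu M$, by induction on $k$. Indeed, while this holds,
$$\|h(w_k)+b_{k+1}\|\le2(1+4\nu)M\le3M,$$
and the noise contributes a displacement of at most $\nu^2\epsilon$. It follows that
$$\|v_j-h(y_j)\|\le(\alpha+9\nu)M.\tag{9}$$
If $\|v_j\|\le4\epsilon$, then (9) gives the bound on $\|h(y_j)\|$ in (8).

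If $\|v_j\|>4\epsilon$, then (9) gives $M=\|h(y_j)\|>2\epsilon$. Set $\alpha'=(\alpha+\beta)/2$. At every $x\in[y_j,y_{j+1}]$,
$$\|h(x)\|\ge(1-4\nu)M\ge\epsilon,\qquad\|v_j-h(x)\|\le(\alpha+13\nu)M\le\alpha'\|h(x)\|.$$
So this segment is an $\alpha'$-path of length greater than $4\nu\epsilon$.

Suppose that $j_\star\ge N$ and $y_0,\dots,y_N\in B_1$. These segments then form an $\alpha'$-path in $D_\epsilon$ of length greater than $4\nu\epsilon N$. For large $C$ this contradicts Theorem 1.

Finally, under the condition on the sphere, any of these segments that touches the sphere points strictly inward there. The polygon therefore cannot leave $B_1$. ∎

**Sample complexity.** For fixed $\sigma>0$ the cost is $N\ell=\tilde O(\epsilon^{-3-(d-1)/p})$. This matches the exponent $4$ of [2] when $p=d-1$ and improves on it when $p\ge d$, without assuming (1). The price is a constant that depends on the dimension.

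The simulated time $\nu N$ is optimal up to logarithms, by Example 4. In particular, the time scale $\epsilon^{-2}$ of gradient flows fails under H1 and H2 when $p<d-1$. We do not claim that the factor $\ell$ is optimal.

**Finite variance.** Suppose that the noise satisfies only $\mathbb E[\|u_{k+1}\|^2\mid\mathcal F_k]\le\sigma^2$. Doob's inequality gives the same event with $\ell=\lceil1+N\sigma^2/(\nu^2\epsilon^2\delta)\rceil$. For fixed $\delta$, the cost becomes $\tilde O(\epsilon^{-4-2(d-1)/p})$.

**Corollary 1 (dichotomy).** *Let $h$ be Lipschitz and $C^\infty$. Let $\alpha_\star$ be the infimum of those $\beta$ for which $B_2$ contains a $\beta$-cycle, with $\alpha_\star=1$ if there is none.*

*a) If $\alpha>\alpha_\star$, a noiseless oracle with relative bias $\alpha$ can keep SA with any small step away from all roots forever.*

*b) If $\alpha<\alpha_\star$, then for every oracle as in H3, with high probability, SA finds a point with $\|h\|=O(\epsilon)$ or leaves $B_1$ within $\epsilon^{-3-o(1)}$ steps.*

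*Proof.* Part a) is Lemma 1. For b), multiply $h$ by a constant so that H1 holds, and apply Theorem 2 with $p$ arbitrarily large. ∎

## V. A Dimension-Free Converse

Theorem 2 controls the first visit to an approximate root. Condition (1) also controls averages along the whole run. We now show that it is necessary for the two standard bounds of this kind. In this section $h$ is any $L$-Lipschitz field on $\mathbb R^d$, and H1–H3 are not assumed.

Fix $\kappa\ge1$. Each property below asks for a function $\Delta:\mathbb R^d\to[0,\infty)$ and constants $C,\gamma_0>0$ that work for all $w_0$, $T\ge1$ and $\gamma\le\gamma_0$.

**G($\kappa$).** Suppose that $b_k=0$ and the $u_k$ are i.i.d. standard Gaussian. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\frac1T\sum_{k<T}\|h(w_k)\|^2\le\frac{\Delta(w_0)}{\gamma T}+C\gamma+\frac{2\kappa\log(1/\delta)}T.$$

**B($\kappa$).** Suppose that $\|b_{k+1}\|^2\le\tau_k$ and $\mathbb E[\|u_{k+1}\|^2\mid\mathcal F_k]\le\sigma^2$, for any constants $\tau_k$ and $\sigma$. Then
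$$\frac1T\sum_{k<T}\mathbb E\|h(w_k)\|^2\le\frac{\Delta(w_0)}{\gamma T}+C\gamma\sigma^2+\frac\kappa T\sum_{k<T}\tau_k.$$

The second is the form of bound known for biased gradient descent [23]. Define the *circulation ratio*
$$\operatorname{circ}(h)=\sup\frac{\oint\langle h,dw\rangle}{\oint\|h\|\,\|dw\|}\in[0,1],$$
where the supremum is over piecewise $C^1$ loops and $0/0=0$.

> **Theorem 3.** Consider functions $F$ that are bounded below, have a Lipschitz gradient, and satisfy
> $$\|\nabla F+h\|\le q\|h\|\quad\text{on }\mathbb R^d.\tag{10}$$
> a) If such an $F$ exists with $q<1$, then G($\kappa$) and B($\kappa$) hold for all $\kappa>1/(1-q^2)$.
>
> b) Suppose that G($\kappa$) or B($\kappa$) holds, and let $q_0=\sqrt{1-1/\kappa}$. For every $q\in(q_0,1)$ such an $F$ exists, with
> $$0\le F\le\frac{\Delta}{2\kappa},\qquad\operatorname{Lip}(\nabla F)\le\frac{24L}{q-q_0}.$$
> c) Suppose that some bounded set meets every forward trajectory of $\dot w=h(w)$. Then the infimum of the admissible $\kappa$, in either property, is $1/(1-\operatorname{circ}(h)^2)$. No $\kappa$ is admissible when $\operatorname{circ}(h)=1$.

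The proof is in Appendix B.

**Variable metrics.** Condition (10) with $q<1$ implies (1), with $\varrho=1-q$ and $c_V=1+q$. Conversely, (1) implies (10) for $F=\varrho V/c_V^2$ and $q^2=1-\varrho^2/c_V^2$.

Given (10), put $e=\nabla F+h$. Where $e\neq0$, let $\mathsf R$ be a symmetric orthogonal matrix sending $h/\|h\|$ to $e/\|e\|$, and set $\mathsf B=I-(\|e\|/\|h\|)\mathsf R$. Elsewhere set $\mathsf B=I$. Then $\nabla F=-\mathsf Bh$, and the spectrum of $\mathsf B$ lies in $[1-q,1+q]$. Thus Example 1 includes every Lipschitz field that satisfies G($\kappa$) for some $\kappa$.

## VI. Conclusions

For smooth fields in a fixed dimension, convergence under a relative bias already implies a finite-time bound. No Lyapunov function has to be supplied, and the trajectory estimate behind the bound has the optimal exponent. In any dimension, gradient-type bounds along the whole run, under Gaussian noise with high probability or under bias, hold exactly for variable-metric gradients.

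The constant in Theorem 1 is not explicit, because it comes from a stratification. We do not know whether the logarithm in (4) can be removed.

## Appendix

### A. Proof of Lemma 3

We use three standard facts about semialgebraic sets [24]:

- Each is a finite union of cells, semialgebraically homeomorphic to open cubes.
- The frontier $\bar A\setminus A$ of a nonempty set $A$ has smaller dimension than $A$.
- In a semialgebraic family, the number of connected components is bounded.

We also use the following theorem, stated in its vector-field form.

**Lipschitz stratification** ([14], [15]; see also [16]). *Let $A_1,\dots,A_I$ be semialgebraic subsets of a closed cube $X\subset\mathbb R^n$. There are closed semialgebraic sets $\emptyset\ne X^0\subset\dots\subset X^n=X$ and a constant $C_*$ with the following properties.*

- *Each $X^j\setminus X^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. Its components are called strata, and each $A_i$ is a union of strata.*
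- *Call a vector field tangent if its value at each point is tangent to the stratum through that point. If $X^{j-1}\subset W\subset X^j$, every $K$-Lipschitz tangent field on $W$ extends to a $C_*K$-Lipschitz tangent field on $X$.*

Two consequences will be used.

**(E)** Let $v$ be a unit tangent vector at $z\in X^j\setminus X^{j-1}$. Some tangent field equals $v$ at $z$ and has Lipschitz constant at most $C_*/\operatorname{dist}(z,X^{j-1})$. To see this, take $W=X^{j-1}\cup\{z\}$ and prescribe zero on $X^{j-1}$.

**(F)** An integral curve of a Lipschitz tangent field stays in one stratum. Indeed, local existence within a stratum and uniqueness show that the set of times spent in each stratum is open.

The next lemma must be uniform over a family. Uniform stratifications were constructed in [25]; we derive what we need directly from the statement above.

**Lemma 4.** *For a semialgebraic family of colourings of $\mathbb R^m$, $m\ge1$, there is a constant $C_0$ such that each member $c$ has a set $\Sigma$ of at most $C_0$ points with the following property. For $y\in B_1\setminus\Sigma$, put $\mathsf d(y)=\min\{1,\operatorname{dist}(y,\Sigma)\}$. There is a field $\xi$ on $B(y,\mathsf d(y))$ such that $\|\xi(y)\|=1$, $\operatorname{Lip}(\xi)\le C_0/\mathsf d(y)$, and $c$ is constant on the integral curves of $\xi$.*

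*Proof.* By cell decomposition and induction on the dimension of the parameter set, we may assume that $t\in(0,1)^k$. We may also discard a semialgebraic set of parameters of dimension less than $k$.

*Step 1: one stratification for the whole family.* Put $l=k+1$ and $n=l+m$. Stratify $[-4,4]^n$ compatibly with $E=[0,1]^l\times\{0\}$ and with the sets
$$A_i=\{(t,s,s^2x):t\in(0,1)^k,\ 0<s<1,\ \|x\|\le3,\ c_t(x)=i\}.$$
Let $E_0=\mathbb R^k\times\{0\}$. Discard those $t$ for which $(t,0,0)$ lies in the closure of $X^k\setminus E_0$. These points lie in the frontier of that set, so they form a set of dimension less than $k$.

Fix a remaining $t$. Near $(t,0,0)$ we have $X^k\subset E_0$. For small $s>0$, the point $o=(t,s,0)$ is therefore at distance at least $s$ from $X^k$. Its stratum is contained in $E$, so it has dimension $l$. By (E), there are tangent fields $\zeta_1,\dots,\zeta_l$ with $\zeta_i(o)=e_i$ and $\operatorname{Lip}(\zeta_i)\le C_*/s$.

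Move $o$ to the origin and dilate by $s^{-2}$. This does not change $C_*$. On the ball of radius $3$, both $\operatorname{Lip}(\zeta_i)$ and $\|\zeta_i-e_i\|$ are now $O(s)$.

Let $\pi$ be the projection onto the first $l$ coordinates. Take $s$ small and replace the matrix $\zeta=(\zeta_1,\dots,\zeta_l)$ by $\zeta(\pi\zeta)^{-1}$. On this ball the fields remain tangent, and
$$\pi\zeta_i=e_i,\qquad\|\zeta_i\|\le2,\qquad\operatorname{Lip}(\zeta_i)\le1.$$
Identify $Y=\ker\pi$ with $\mathbb R^m$. Within the ball, $c_t$ is constant on the intersection of $Y$ with any stratum.

*Step 2: the exceptional points.* Let $\Sigma$ be the part of $X^l\cap Y$ in the open ball of radius $3$. At each of its points, the stratum has dimension $l$ and its tangent space is spanned by the $\zeta_i$. These points are therefore isolated in $X^l\cap Y$. Their number is bounded independently of $t$ and $s$.

Let $y\in Y\setminus\Sigma$ with $\|y\|\le1$. We claim that
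$$\operatorname{dist}(y,X^l)\ge d_l:=\frac{\mathsf d(y)}{2l+2}.$$
Suppose that some $z\in X^l$ is closer. Flow it along $\zeta_1,\dots,\zeta_l$ to cancel its first $l$ coordinates. By (F), this gives a point of $\Sigma$ within distance $(2l+1)\|z-y\|<\mathsf d(y)$ of $y$, a contradiction.

*Step 3: a field parallel to $Y$.* For $j>l$ put $d_j=\operatorname{dist}(y,X^j)$, so that $d_n=0$. Fix $\lambda\in(0,1/2]$ with $2C_*\lambda(1+2l)\le1/2$. Let $j>l$ be the first index with $d_j\le\lambda d_{j-1}$. Then $d_{j-1}\ge\lambda^nd_l$.

A point $z\in X^j$ nearest to $y$ is at distance at least $d_{j-1}/2$ from $X^{j-1}$. Since $j>l$, its stratum has a unit tangent vector $v$ with $\pi v=0$. By (E), there is a tangent field $\xi_0$ with
$$\operatorname{Lip}(\xi_0)\le2C_*/d_{j-1},\qquad\|\xi_0(y)-v\|\le2C_*\lambda.$$
Set $\xi=\xi_0-\sum_{i\le l}\langle\xi_0,e_i\rangle\zeta_i$. This field is tangent, and it satisfies $\pi\xi=0$ and $\|\xi(y)\|\ge1/2$.

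On $B(y,\mathsf d(y))$, the field $\xi_0$ is bounded by a constant, so $\operatorname{Lip}(\xi)\le C/\mathsf d(y)$ there. These constants do not depend on $t$, $s$ or $y$. Integral curves that start in $Y$ stay in $Y$ and in one stratum, so they keep their colour. Dividing $\xi$ by $\|\xi(y)\|$ completes the proof. ∎

We now straighten one direction at a time, in the spirit of [26].

*Proof of Lemma 3.* We use induction on $m$, the case $m=0$ being trivial. Take $\Sigma$ and $\mathsf d$ from Lemma 4. Put $a(y)=\max\{a_{\min},c_1\mathsf d(y)\}$, where $c_1>0$ is small in terms of $m$, $\eta$ and $C_0$.

Each set $\{y\in B_1:2^ia_{\min}\le a(y)<2^{i+1}a_{\min}\}$ lies in at most $C_0+1$ balls of radius $2^{i+1}a_{\min}/c_1$. Choose a maximal $\eta2^{i-1}a_{\min}$-separated subset of each. This gives a cover of $B_1$ by $O(\log(e/a_{\min}))$ balls $B(y,\eta a(y)/2)$.

Fix one of these balls and write $a=a(y)$. If $a=a_{\min}$, it is covered by the core of the chart $\Psi(z)=y+z$ with all sides equal to $a_{\min}$.

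Otherwise, choose orthonormal coordinates with $y=0$ and $\xi(0)=e_1$. Let $\Phi$ be the flow of $\xi$. On the cylinder $|z_1|\le a$, $\|z'\|\le3\sqrt m\,a$, define
$$\Psi_1(z_1,z')=\Phi_{z_1}(0,z')=(z_1,z')+\int_0^{z_1}\{\xi(\Phi_u(0,z'))-e_1\}\,du.$$
We have $a\operatorname{Lip}(\xi)\le C_0c_1$. For small $c_1$, the flow is therefore defined there, and Gronwall's inequality gives $\operatorname{Lip}(\Psi_1-\mathrm{id})\le\eta/3$. Extend $\Psi_1-\mathrm{id}$ to $\mathbb R^m$ with the same constant by Kirszbraun's theorem. On the cylinder,
$$c(\Psi_1(z_1,z'))=c(0,z').\tag{11}$$

The colourings $z'\mapsto c(0,az')$ form a semialgebraic family on $\mathbb R^{m-1}$, with the centre, the frame and $a$ as extra parameters. Apply the induction hypothesis with $\eta/3$ and $a_{\min}/a$, and rescale by $a$. We obtain $O(\log^{m-1}(e/a_{\min}))$ charts $\Psi'$, with sides $a\ge a_2\ge\dots\ge a_m\ge a_{\min}$, whose cores cover the ball of radius $a$ in the slice.

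Discard the charts whose cores miss that ball. Each remaining one maps $[-a,a]^{m-1}$ into the ball of radius $3\sqrt m\,a$. For each, set
$$a_1=a,\qquad\Psi(z_1,z')=\Psi_1(z_1,\Psi'(z')).$$
This map differs from an orthogonal map by one with Lipschitz constant at most $(1+\eta/3)^2-1\le\eta$. By (11), $c(\Psi(z))=c(0,\Psi'(z'))$ on $R_1$, which gives all the required invariances.

The new cores cover $\Psi_1(B(0,\eta a))$, which contains $B(0,\eta a/2)$. Multiplying the two counts proves the lemma. ∎

### B. Proof of Theorem 3

*Part a).* Write $L_F=\operatorname{Lip}(\nabla F)$, $g_k=\nabla F(w_k)$ and $e_k=b_{k+1}+u_{k+1}$. Squaring (10) gives $2\langle\nabla F,h\rangle\le-\|\nabla F\|^2-(1-q^2)\|h\|^2$. By smoothness,
$$2F(w_{k+1})-2F(w_k)\le-\gamma(1-q^2-2L_F\gamma)\|h(w_k)\|^2+Y_k,\tag{12}$$
where
$$Y_k=-\gamma\|g_k\|^2+2\gamma\langle g_k,e_k\rangle+2L_F\gamma^2\|e_k\|^2.$$
For the oracles in B($\kappa$), we have $\mathbb EY_k\le\gamma\tau_k+2L_F\gamma^2(\tau_k+\sigma^2)$. Summing (12) and taking $\gamma_0$ small proves B($\kappa$).

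For Gaussian noise, put $\theta^{-1}=2\gamma(1+2L_F\gamma)$. A Gaussian integral gives
$$\mathbb E[e^{\theta Y_k}\mid\mathcal F_k]=(1+2L_F\gamma)^{d/2}\le e^{dL_F\gamma}.$$
By Markov's inequality, $\sum_{k<T}Y_k\le\theta^{-1}\{dL_F\gamma T+\log(1/\delta)\}$ with probability at least $1-\delta$. With (12), this proves G($\kappa$).

*Part b), Step 1: a dissipation inequality.* Let $x:[0,t]\to\mathbb R^d$ be piecewise $C^1$. Put $b=\dot x-h(x)$, $I=\int_0^t\|h(x)\|^2$ and $J=\int_0^t\|b\|^2$. We claim that
$$I\le\Delta(x(0))+\kappa J.\tag{13}$$
Take $w_0=x(0)$ and $\gamma=t/T$, and let $T\to\infty$. Under B($\kappa$), use the noiseless oracle $b_{k+1}=b(k\gamma)$. Convergence of Euler's method gives (13).

Under G($\kappa$), let $\mathbb P$ be the law of the noise, and let $\mathbb Q$ shift the mean of $u_{k+1}$ to $b(k\gamma)$. Then $\gamma\,\mathrm{KL}(\mathbb Q\|\mathbb P)\to J/2$. By the inequalities of Doob and Gronwall, $\gamma\sum_{k<T}\|h(w_k)\|^2\to I$ in $\mathbb Q$-probability.

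Suppose that (13) fails, and choose $u$ with $\kappa J<u<I-\Delta(x(0))$. Let $A$ be the failure event in G($\kappa$) for $\log(1/\delta)=u/(2\kappa\gamma)$. Then $\mathbb P(A)\le\delta$ and $\mathbb Q(A)\to1$. The entropy inequality
$$\mathbb Q(A)\log\frac1{\mathbb P(A)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$$
now gives $u\le\kappa J$, a contradiction.

*Step 2: a locally Lipschitz potential.* Set
$$\mathcal L(x,v)=\langle h(x),v\rangle-\tfrac12q_0^2\|h(x)\|^2-\tfrac12\|v\|^2=\frac{\|h(x)\|^2-\kappa\|v-h(x)\|^2}{2\kappa}.$$
Let $U(w)$ be the supremum of $\int\mathcal L(x,\dot x)$ over piecewise $C^1$ curves of finite duration starting at $w$. By (13), $0\le U\le\Delta/(2\kappa)$. Concatenating curves gives
$$U(x)\ge U(x+tv)+\int_0^t\mathcal L(x+sv,v)\,ds.\tag{14}$$
Taking unit vectors $v$ shows that $U$ is locally Lipschitz. At a point of differentiability, let $t\to0$ and maximize over $v$. This gives $\|\nabla U+h\|\le q_0\|h\|$. By continuity of $h$ and convexity of balls, the same inequality holds for every element of the Clarke subdifferential $\partial U$.

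*Step 3: smoothing.* Put $\lambda=(q-q_0)/(12L)$ and define
$$U_1(x)=\min_y\Big\{U(y)+\frac{\|x-y\|^2}{2\lambda}\Big\},\qquad F(x)=\max_y\Big\{U_1(y)-\frac{\|x-y\|^2}{\lambda}\Big\}.$$
Then $0\le U_1\le F\le U$. The function $U_1-\|\cdot\|^2/(2\lambda)$ is concave. Hence $F+\|\cdot\|^2/\lambda$ is convex and $F-\|\cdot\|^2/\lambda$ is concave, so $\operatorname{Lip}(\nabla F)\le2/\lambda$, as in [20].

Suppose that $\|g+h(y)\|\le\bar q\|h(y)\|$ and $\|x-y\|=\mu\|g\|$, with $\bar q\le1$ and $L\mu\le1/4$. Then $\|g\|\le2\|h(x)\|+2L\mu\|g\|$, so $\|g\|\le4\|h(x)\|$. Consequently
$$\|g+h(x)\|\le\bar q\|h(x)\|+2L\mu\|g\|\le(\bar q+8L\mu)\|h(x)\|.\tag{15}$$

Where $U_1$ is differentiable, a minimizer $y$ satisfies $\nabla U_1(x)=(x-y)/\lambda\in\partial U(y)$. By (15), all Clarke subgradients of $U_1$ satisfy (10) with constant $q_0+8L\lambda$.

Similarly, $\nabla F(x)=2(y-x)/\lambda\in\partial U_1(y)$ at the maximizer $y$. A second use of (15) gives (10) with constant $q_0+12L\lambda=q$.

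*Part c).* Gradients integrate to zero around loops, so (10) implies $\operatorname{circ}(h)\le q$. With part b), this gives the lower bound on $\kappa$.

Conversely, suppose that $q_0:=\operatorname{circ}(h)<1$. Let $U(w)$ be the supremum of
$$\int\{\langle h,dx\rangle-q_0\|h\|\,\|dx\|\}$$
over piecewise $C^1$ curves from $w$ to $0$. It is finite, because closing such a curve with a fixed segment gives a nonpositive integral. It satisfies (14), because $2q_0\|h\|\|v\|\le q_0^2\|h\|^2+\|v\|^2$.

The function $U$ does not increase along the ODE, and every trajectory meets a fixed bounded set. Hence $U$ is bounded below. After adding a constant, Steps 2 and 3 give (10) for every $q\in(q_0,1)$. Part a) completes the proof. ∎
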